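# Saddle-Type Points of Continuous Processes: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arvanitis, Scaillet and Topaloglou (2018) state a theorem on the support, the atoms and the absolute continuity of nested suprema and infima of a Malliavin differentiable process. We show that it is false as stated. After two amendments to its non-degeneracy condition, neither of which can be dropped, we prove all its conclusions on the canonical Gaussian space by an elementary argument along lines. Connectedness of the support needs no non-degeneracy condition. For tight zero-mean Gaussian processes, neither does absolute continuity away from zero. For stationary mixing data and non-random block lengths, we deduce that the subsampling test for Markowitz spanning is asymptotically exact, provided that its statistic converges to such a Gaussian functional and the level is below the probability that the limit is positive.

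## 1 Introduction

A spanning test asks whether some class of investors gains from a larger set of portfolios. Its statistic maximizes over preferences and over the larger set, and minimizes over the smaller one. The candidate null limit is therefore a saddle-type functional of a Gaussian process. Exactness of resampling procedures then depends on where the law of that functional can have atoms or gaps.

For suprema, such questions are classical. Lifshits (1983) and Davydov and Lifshits (1985) treat them by the fibering method, and Nualart and Vives (1988) by Malliavin calculus (see also Nualart (2006), Section 2.1). For finite Gaussian arrays, Peccati and Turchi (2021) study min-max statistics, and Belloni, Fang and Shen (2024) study differences of maxima. The main result of Arvanitis, Scaillet and Topaloglou (2018), hereafter AST, is their Theorem 1. It concerns any finite recursion of suprema and infima of a possibly non-Gaussian process.

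**That theorem cannot be proved as stated, because it is false.** Our first contribution is a pair of short counterexamples. They reveal two separate defects in its third hypothesis.

Our second contribution is a simple proof of the amended theorem. The argument of AST discretizes the optimizations, proves that their value is Malliavin differentiable by weak compactness, and seeks to identify the derivative by locality and a covering argument. It then invokes two general criteria, one for the support and one for absolute continuity. We need none of those steps. A deterministic comparison handles all the optimizations at once. The rest uses the definition of the Malliavin derivative, separation in Hilbert space, Fubini's theorem, the zero-one law, and calculus in one variable.

The ingredients have well-known origins. Working along lines is the fibering method, and it also underlies the criterion of Bouleau and Hirsch (1991). Convex hulls of nearly active gradients come from nonsmooth analysis (Clarke (1983)). Integral envelope arguments appear in Milgrom and Segal (2002). Lemma 1 uses the familiar device of playing two nearly optimal strategies against each other, and Lemma 2 is classical (see Serrin and Varberg (1969)).

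Section 2 gives the counterexamples and the theorem. Section 3 draws the consequences for the spanning test, and Section 4 concludes. Proofs are gathered in the Appendix.

## 2 Probabilistic Results

Let $\Lambda=\prod_{i=1}^s\Lambda_i$ be a product of separable metric spaces. Write $\operatorname{oper}=\operatorname{opt}_1\circ\cdots\circ\operatorname{opt}_s$, where $\operatorname{opt}_i$ is a supremum or an infimum over a non-empty subset of $\Lambda_i$ that may depend on $\lambda_1,\dots,\lambda_{i-1}$. AST take those subsets compact, which we do not need.

Let $W$ be an isonormal Gaussian process over a separable Hilbert space $H$ with orthonormal basis $(e_k)$. We work on its canonical space: the coordinates $\omega_k$ of $\omega\in\Omega$ are independent standard normal, $\mathbb P$ is complete, and $W(g)=\sum_k\langle g,e_k\rangle\omega_k$. The Malliavin derivative $D$ and its domain $\mathbb D^{1,2}$ are as in Nualart (2006).

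For a real process $X$ on $\Lambda$ with continuous paths, set $\xi:=\operatorname{oper}X$. Like AST, we take $\xi$ to be a random variable. When $\Lambda$ is compact, neither this nor the choice of $\Omega$ is a restriction under the assumption below. Indeed, $X$ and $DX$ then take values in separable Banach spaces, so they are Borel functions of $(W(e_k))_k$, and $\operatorname{oper}$ is Lipschitz by Lemma 1.

We keep the first two conditions of AST.

**Assumption 1.**

1. $\mathbb E[\sup_\Lambda X_\lambda^2]<\infty$.
2. Each $X_\lambda$ lies in $\mathbb D^{1,2}$, the process $DX$ has a continuous version, and $M:=\sup_\Lambda\|DX_\lambda\|$ satisfies $\mathbb E[M^2]<\infty$.

We modify $X$ and $DX$ on a null set so that both suprema are finite everywhere. The third condition of AST involves
$$\Omega_\tau:=\{\omega: DX_\lambda=0\text{ and }X_\lambda=\tau\text{ for some }\lambda\}.$$
It asks that $\mathbb P(\{\xi=\tau\}\cap\Omega_\tau)>0$ exactly for $\tau$ in a countable set $\mathcal T$. (The printed sign is "$\ge0$". This must be a misprint, since that inequality holds for every real $\tau$.) Their theorem makes three claims:

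- The support of $\xi$ is connected and contains $\mathcal T$.
- The jump of the cdf at $\tau\in\mathcal T$ is at most $\mathbb P(\Omega_\tau)$.
- The law is absolutely continuous between successive points of $\mathcal T$, below $\inf\mathcal T$, and above $\sup\mathcal T$.

The last two claims fail. In both examples below, $H=\mathbb R$, $N=W(1)$, and $g$ is a $C^1$ function with bounded derivative, so that Assumption 1 holds.

**Example 1.** Take $\Lambda=[0,1]\times\{-1,1\}$ and $X_{(a,b)}=b\,(g(N)-a)$. Then
$$\xi=\sup_a\inf_bX_{(a,b)}=-\operatorname{dist}(g(N),[0,1]),\qquad DX_{(a,b)}=b\,g'(N).$$

- If $g(t)=t$, every $\Omega_\tau$ is empty, yet $\xi$ has an atom at zero.
- If $g(t)=t_+^2/(1+t_+^2)$, then $\xi\equiv0$ and $\mathcal T=\{0\}$. The jump equals $1$, while $\mathbb P(\Omega_0)=1/2$.
- If $g(t)=2t_+^2/(1+t_+^2)-1$, then $\mathcal T=\{-1\}$. There is an atom of mass $\mathbb P(N\ge1)$ at $0>\sup\mathcal T$.

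The proof in AST asserts that, almost surely, $DX_\lambda=D\xi$ whenever $X_\lambda=\xi$. This is the step that breaks down. In the first case above, on $\{0<N<1\}$, the two active derivatives are $\pm1$ and $D\xi=0$.

**Example 2.** Let $\Lambda$ be a singleton, and let $C\subset[0,1]$ be closed, nowhere dense, and of positive Lebesgue measure. Put $\xi=X=g(N)$, with
$$g(t)=\int_0^t\min\{1,\operatorname{dist}(u,C)\}\,du.$$
Since $g$ is strictly increasing, $\xi$ has no atoms and $\mathcal T=\emptyset$. However, $g(C)$ has Lebesgue measure $\int_Cg'=0$, while $\mathbb P(\xi\in g(C))>0$.

Example 1 shows that non-zero derivatives can cancel, which suggests taking their closed convex hull. Define
$$\Omega^*_\tau:=\Big\{\omega:0\in\overline{\operatorname{conv}}\{DX_\lambda:|X_\lambda-\tau|<\varepsilon\}\text{ for all }\varepsilon>0\Big\},\qquad \Omega^*:=\bigcup_{\tau\in\mathbb R}\big(\{\xi=\tau\}\cap\Omega^*_\tau\big).$$
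These sets are events, as shown in the Appendix. For compact $\Lambda$, the definition of $\Omega^*_\tau$ reduces to $0\in\overline{\operatorname{conv}}\{DX_\lambda:X_\lambda=\tau\}$. Example 2 shows that the levels outside $\mathcal T$ must be negligible jointly, and not merely one at a time. The amended condition is therefore the following.

**Assumption 2.** For some countable $\mathcal T\subset\mathbb R$, we have $\mathbb P(\{\xi=\tau\}\cap\Omega^*_\tau)>0$ for all $\tau\in\mathcal T$, and $\mathbb P(\{\xi\notin\mathcal T\}\cap\Omega^*)=0$.

**Theorem 1.** *Under Assumption 1:*

1. *The law of $\xi$ has connected support.*
2. *$\mathbb P(\{\xi\in B\}\setminus\Omega^*)=0$ for every Borel set $B$ of Lebesgue measure zero.*
3. *If Assumption 2 also holds, the support contains $\mathcal T$, and the cdf has a jump of size at most $\mathbb P(\Omega^*_\tau)$ at each $\tau\in\mathcal T$. The law is absolutely continuous on $\mathbb R\setminus\mathcal T$, and in particular between successive points of $\mathcal T$, below $\inf\mathcal T$, and above $\sup\mathcal T$.*

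Corollary 1 of AST follows under the amended assumption. Suppose that $\mathcal T=\{c\}$, and that $\xi\ge\eta$ a.s. for some $\eta$ with support $[c,\infty)$. The support of $\xi$ is then an unbounded subinterval of $[c,\infty)$ containing $c$, so it equals $[c,\infty)$. Moreover, $\mathbb P(\xi=c)\le\mathbb P(\eta=c)$.

For an attained supremum or infimum, the convex hull is unnecessary. The next result contains the criterion of Nualart and Vives (1988). In it, $\mathbb P$ denotes outer probability wherever $\Omega_\tau$ produces a non-measurable set.

**Corollary 1.** *Suppose that the operators are all suprema or all infima, and that the optimum is a.s. attained. Then Theorem 1 remains true with $\Omega_\tau$ in place of $\Omega^*_\tau$ throughout, including in $\Omega^*$ and in Assumption 2.*

In the case relevant to testing, there is no non-degeneracy condition to verify.

**Corollary 2.** *Let $X$ be a tight zero-mean Gaussian element of the space of bounded continuous functions on $\Lambda$ with the uniform norm. Then the law of $\xi$ has connected support and is absolutely continuous on $\mathbb R\setminus\{0\}$.*

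Tightness is automatic when $\Lambda$ is compact.

## 3 Consequences for the Spanning Test

Let $\mathbb K\subseteq\mathbb L$ be non-empty closed subsets of the unit simplex of $\mathbb R^n$. The returns $Y_t\in\mathbb R^n$ have cdf $F$, and $F_T$ is the empirical cdf of $Y_1,\dots,Y_T$. Put $u_z(x)=-(z-x)_+$ for $z\le0$, and $u_z(x)=(x-z)_+$ for $z>0$. The functional and the statistic of AST are
$$\xi(F):=\sup_{z\in\mathbb R}\sup_{\lambda\in\mathbb L}\inf_{\kappa\in\mathbb K}\int\big[u_z(\lambda'y)-u_z(\kappa'y)\big]\,dF(y)\ge0,\qquad\xi_T:=\sqrt T\,\xi(F_T).$$
For $\alpha\in(0,1)$, let $q_T$ be the empirical $1-\alpha$ quantile of the statistic over the $T-b_T+1$ blocks of $b_T$ consecutive observations. The test rejects $\mathbf H_0:\xi(F)=0$ when $\xi_T>q_T$.

**Theorem 2.** *Let $(Y_t)$ be strictly stationary and strongly mixing, with $\mathbb E\|Y_0\|<\infty$. Let $b_T$ be non-random, with $b_T\to\infty$ and $b_T/T\to0$.*

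1. *Suppose that $\xi_T$ converges in distribution to $\xi_\infty=\operatorname{oper}X$, with $X$ as in Corollary 2. If $\alpha<\mathbb P(\xi_\infty>0)$, then $\mathbb P(\xi_T>q_T)\to\alpha$.*
2. *If $\xi(F)>0$, then $\mathbb P(\xi_T>q_T)\to1$.*

Convergence under $\mathbf H_0$ is the subject of Proposition 2 of AST. Here it is a hypothesis, and we do not prove it. We make no claim about constant limits or random block lengths.

For non-constant limits, Theorem 2 of AST asserts exactness whenever $\alpha<1-ch_{\mathbb L}(\mathbb K)$. Their combinatorial index $ch_{\mathbb L}(\mathbb K)$ equals $\#\mathbb K/n$ when $\mathbb L$ is the vertex set of the simplex. That restriction on $\alpha$ cannot replace ours.

**Example 3.** Let $n=22$, let $\mathbb L$ be the vertex set, and let $\mathbb K$ consist of the first $20$ vertices. Take i.i.d. returns with independent Bernoulli coordinates, of mean $1/2$ for the first $21$ and $1/4$ for the last. Then $\mathbf H_0$ and the assumptions of AST hold. In terms of the sample means $\hat p_j$,
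$$\xi_T=\sqrt T\Big(\max_{j\le22}\hat p_j-\max_{j\le20}\hat p_j\Big).$$
Its limit is the non-constant variable $\frac12(N_{21}-\max_{j\le20}N_j)_+$, with independent standard normal $N_j$. Rejection requires $\xi_T>0$. By symmetry among the first $21$ assets, this has probability at most $1/21+o(1)$. Hence exactness fails at $\alpha=0.05$, although $0.05<1-20/22$.

## 4 Conclusions

The theorem of AST on saddle-type points becomes true once degeneracy is defined through convex hulls and is excluded jointly over all levels outside $\mathcal T$. It then follows from a comparison of nested optima along Gaussian lines. For tight zero-mean Gaussian processes, the only possible singular part of the law is an atom at zero. In the spanning problem, the mass of that atom can exceed the combinatorial bound of AST.

## 5 Appendix

### Proofs of Main Results

**Proof of Theorem 1.** Let $\mathcal H$ be the countable set of unit vectors obtained by normalizing the non-zero finite rational combinations of the $e_k$.

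*Step 1: restriction to lines.* Fix $h\in\mathcal H$ and identify it with its coordinate sequence. Write $\omega=v+th$, where $t=W(h)$ is standard normal and independent of $v$. For fixed $v$, we regard random variables as functions of $t$. By Fubini's theorem, an event is null if and only if it is Lebesgue-null on almost every such line.

Any $Z\in\mathbb D^{1,2}$ satisfies
$$Z(t)-Z(r)=\int_r^t\langle DZ(u),h\rangle\,du$$
on almost every line, for all $r,t$ outside a null set. For smooth cylindrical $Z$, this is the chain rule. In general, choose such variables $Z_n$ with $\sum_n\mathbb E[(Z_n-Z)^2+\|DZ_n-DZ\|^2]<\infty$. On almost every line, $Z_n\to Z$ a.e. and $DZ_n\to DZ$ locally in $L^2$, so the identity passes to the limit.

Apply this to $X_\lambda$ for $\lambda$ in a countable dense set. On almost every line, $M$ is locally integrable, so dominated convergence extends the identity to every $\lambda$. Thus the line contains a set $E$ of full measure such that
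$$X_\lambda(t)-X_\lambda(r)=\int_r^t\langle DX_\lambda(u),h\rangle\,du\qquad(\lambda\in\Lambda,\ r,t\in E).\tag{1}$$
By Lemma 1, for $r<t$ in $E$,
$$|\xi(t)-\xi(r)|\le\|X(t)-X(r)\|_\infty\le\int_r^tM(u)\,du.\tag{2}$$
Hence $\xi$ agrees on $E$ with a locally absolutely continuous function $f:\mathbb R\to\mathbb R$.

*Step 2: the support.* Suppose that $a<b$ and $\mathbb P(a<\xi<b)=0$. On almost every line in direction $e_k$, the open set $\{a<f<b\}$ is null, and therefore empty. By continuity, either $f\le a$ everywhere or $f\ge b$ everywhere. So the indicator of $\{\xi\le a\}$ is a.s. unchanged when $\omega_k$ is integrated out.

Integrating out $\omega_1,\dots,\omega_n$ in turn, for each $n$, shows that $\{\xi\le a\}$ is a tail event up to a null set. Its probability is thus $0$ or $1$. No gap can therefore separate two points of the support, which proves part 1.

*Step 3: null sets.* For $h\in\mathcal H$ and rational $\varepsilon>0$, put
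$$m_{h,\varepsilon}:=\inf\{\langle DX_\lambda,h\rangle:|X_\lambda-\xi|<\varepsilon\}.$$
The index set is open, and it is non-empty by Lemma 1(a) with $x=y$. The infimum can therefore be computed on a countable dense set. Hence it is measurable, and $|m_{h,\varepsilon}|\le M$. Strict separation of the origin from a bounded closed convex set, together with the density of $\mathcal H$ in the unit sphere, gives
$$\Omega\setminus\Omega^*=\bigcup_{h,\varepsilon}\{m_{h,\varepsilon}>0\}.\tag{3}$$
So $\Omega^*$ is an event. The same holds for $\Omega^*_\tau$, on replacing $\xi$ by $\tau$ and setting $\inf\emptyset=+\infty$.

Fix $h$ and $\varepsilon$, write $m=m_{h,\varepsilon}$, and take a line as in Step 1. Let $r<t$ in $E$ satisfy $\int_r^tM<\varepsilon/4$. If $|X_\lambda(r)-\xi(r)|<\varepsilon/2$, then (2) gives $|X_\lambda(u)-\xi(u)|<\varepsilon$ for all $u\in E\cap[r,t]$. For every such $\lambda$, (1) yields $X_\lambda(t)-X_\lambda(r)\ge\int_r^tm$. Lemma 1(b), with $\rho=\varepsilon/2$, now gives
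$$f(t)-f(r)\ge\int_r^tm(u)\,du.$$
Hence $f'\ge m$ almost everywhere. By Lemma 2, the set $\{f\in B,\ m>0\}$ is Lebesgue-null. Fubini's theorem gives $\mathbb P(\xi\in B,\ m>0)=0$, and part 2 follows from (3).

Finally, suppose that Assumption 2 holds. For $\tau\in\mathcal T$, part 2 with $B=\{\tau\}$ gives
$$0<\mathbb P(\xi=\tau)=\mathbb P(\{\xi=\tau\}\cap\Omega^*_\tau)\le\mathbb P(\Omega^*_\tau).$$
For a null Borel set $B\subseteq\mathbb R\setminus\mathcal T$, it gives $\mathbb P(\xi\in B)\le\mathbb P(\{\xi\notin\mathcal T\}\cap\Omega^*)=0$. This proves part 3. ∎

**Proof of Corollary 1.** After a change of sign, $\xi$ is the supremum of $X$ over the set of feasible points. Let $U$ range over a countable base of non-empty relatively open subsets of that set. Each $\xi_U:=\sup_UX$ is measurable by separability.

Suppose that, at $\omega$, some maximizer $\lambda$ has $DX_\lambda\ne0$. Choose $U\ni\lambda$ such that $\|DX_\mu-DX_\lambda\|\le\|DX_\lambda\|/2$ for all $\mu\in U$. Then $\xi=\xi_U$, and $\omega$ lies outside the set $\Omega^*$ associated with $X|_U$ and $\xi_U$.

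Apply part 2 of Theorem 1 to each $U$. For null $B$, it shows that a.s. on $\{\xi\in B\}$, every maximizer has $DX_\lambda=0$. Since a maximizer exists, part 2 holds with the sets $\Omega_\tau$. Part 3 follows from it as before. ∎

**Proof of Corollary 2.** We use two standard facts about a zero-mean Gaussian element of a separable Banach space (Bogachev (1998), Sections 2.8 and 3.5). Its norm is square integrable. It also has the law of an a.s. norm-convergent series $\sum_k\omega_k\varphi_k$ with non-random $\varphi_k$. By tightness both facts apply, and we may take $X$ to be such a series.

Then $X_\lambda=W(h_\lambda)$ and $DX_\lambda=h_\lambda$, where $h_\lambda=\sum_k\varphi_k(\lambda)e_k$. We have $\|h_\lambda\|^2=\mathbb EX_\lambda^2$ and $\|h_\lambda-h_\mu\|^2=\mathbb E(X_\lambda-X_\mu)^2$. So $\lambda\mapsto h_\lambda$ is bounded and, by dominated convergence, continuous. Thus Assumption 1 holds, and $\xi$ is measurable by Lemma 1(b).

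Suppose that the series converges at $\omega$ and that $\varepsilon:=|\xi(\omega)|/3>0$. For large $n$, the vector $g=\sum_{k\le n}\omega_ke_k$ satisfies $\sup_\Lambda|X_\lambda-\langle h_\lambda,g\rangle|<\varepsilon$. Hence $|X_\lambda-\xi|<\varepsilon$ implies $\operatorname{sign}(\xi)\langle h_\lambda,g\rangle>\varepsilon$, so that $\omega\notin\Omega^*$. Therefore $\Omega^*\subseteq\{\xi=0\}$ up to a null set, and parts 1 and 2 of Theorem 1 give the result. ∎

**Proof of Theorem 2.** The first part is the usual subsampling argument (Politis, Romano and Wolf (1999)). Let $J$ be the cdf of $\xi_\infty$. We have $J(0)<1-\alpha$, and $J$ has no jump on $(0,\infty)$ by Corollary 2. So $J(q)=1-\alpha$ for some $q>0$. The support is an interval with mass on both sides of $q$. Hence $J(q-\delta)<1-\alpha<J(q+\delta)$ for every $\delta>0$.

At any $y>0$, the subsampling cdf has mean $\mathbb P(\xi_{b_T}\le y)\to J(y)$. With $a_k$ denoting the mixing coefficients, its variance is at most
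$$\frac{2\,\big(b_T+\sum_{k=1}^Ta_k\big)}{T-b_T+1}\to0.$$
Thus $q_T\to q$ in probability, and Slutsky's lemma gives $\mathbb P(\xi_T>q_T)\to1-J(q)=\alpha$.

For the second part, fix $z$ and $\lambda$ at which the infimum in $\xi(F)$ equals some $c>0$. The integrand is bounded in absolute value by $2\|y\|$ and is $\|y\|$-Lipschitz in $\kappa$. Applying the ergodic theorem on finite nets shows that its sample mean converges uniformly over $\mathbb K$. Hence $\xi_T\ge c\sqrt T/2$ eventually, almost surely.

The block statistics are non-negative, and their average has expectation at most $2\sqrt{b_T}\,\mathbb E\|Y_0\|$. By Markov's inequality, $q_T$ is at most $1/\alpha$ times that average. Therefore $q_T=O_p(\sqrt{b_T})=o_p(\sqrt T)$. ∎

### Auxiliary Lemmata

**Lemma 1.** *Let $x,y:\Lambda\to\mathbb R$ be bounded, and put $d=\|y-x\|_\infty$.*

*(a) If $a<\operatorname{oper}x$ and $\operatorname{oper}y<b$, then $x_\lambda>a$ and $y_\lambda<b$ for some $\lambda$.*

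*(b) We have $|\operatorname{oper}y-\operatorname{oper}x|\le d$ and, for every $\rho>2d$,*
$$\operatorname{oper}y-\operatorname{oper}x\ge\inf\{y_\lambda-x_\lambda:|x_\lambda-\operatorname{oper}x|<\rho\}.$$

**Proof.** (a) Choose the coordinates of $\lambda$ in order. At a supremum, pick a coordinate that keeps the remaining value of $x$ above $a$. The remaining value of $y$ stays below $b$ for every choice. At an infimum, pick a coordinate that keeps the remaining value of $y$ below $b$. That of $x$ stays above $a$ for every choice.

(b) For $\delta>0$, apply (a) with $a=\operatorname{oper}x-\delta$ and $b=\operatorname{oper}y+\delta$. The resulting $\lambda$ satisfies
$$\operatorname{oper}y-\operatorname{oper}x>y_\lambda-x_\lambda-2\delta\ge-d-2\delta.\tag{4}$$
Letting $\delta\downarrow0$, and exchanging $x$ and $y$, gives the Lipschitz bound. The same $\lambda$ then satisfies
$$\operatorname{oper}x-\delta<x_\lambda\le y_\lambda+d<\operatorname{oper}x+2d+\delta.$$
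So it is admissible in the infimum once $\delta<\rho-2d$. The first inequality in (4) completes the proof as $\delta\downarrow0$. ∎

**Lemma 2.** *Let $f:\mathbb R\to\mathbb R$, and let $B$ be Lebesgue-null. The points of $f^{-1}(B)$ at which $f$ has a non-zero derivative form a Lebesgue-null set.*

**Proof.** Each such point belongs, for some integer $k\ge1$, to
$$A_k=\{t\in f^{-1}(B):|f(u)-f(t)|\ge|u-t|/k\text{ whenever }|u-t|\le1/k\}.$$
If $I$ is an interval of length $1/k$, then $f$ is injective on $A_k\cap I$, with a $k$-Lipschitz inverse. So $A_k\cap I$ is a Lipschitz image of a subset of $B$, and is null. Countably many such sets cover all the points in question. ∎
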